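# A Short Proof of the Convergence Rate of Endogenous Value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bray (2019a) showed that the convergence rate bounds of endogenous value iteration and endogenous policy valuation are at least as good as those of their relative counterparts. I give a short, self-contained proof. It covers discounted problems with finitely many states, a compact action space, and utilities and transitions that are continuous in the action. The value iteration bound also needs a unique optimal policy. The proof rederives the strong convergence theorem of Morton and Wecker (1977), on which the original argument relies, and it identifies exactly when the endogenous bound is strictly better.

**Keywords:** Markov decision process • endogenous value iteration • relative value iteration • strong convergence • exogenous variables

## 1. Introduction

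Adding a function of the exogenous state to a value function changes no decision. Endogenous value iteration therefore discards such functions after every step, just as relative value iteration discards constants. The main theorem of Bray (2019a, Proposition 4) bounds the convergence rate of the resulting algorithm and shows that the bound is never worse than the relative one.

The original proof uses six lemmas, builds an auxiliary problem with a different discount factor and transition law, and applies the strong convergence theorem to that problem. This last theorem is itself delicate: Bray (2019b) found its 1977 proof incomplete and supplied another.

Two observations suffice. First, each step of either algorithm multiplies the error by a matrix, and these matrices converge when the optimal policy is unique. The spectral radius of the limit then bounds the rate. Second, the discarded functions form an invariant subspace, so discarding them deletes eigenvalues from the transition matrix. The relative algorithm deletes a single unit eigenvalue, whereas the endogenous algorithm deletes the whole spectrum of the exogenous chain.

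## 2. Markov Decision Process

I use the model of Bray (2019a). The state is a pair $(x,y)$, where $x$ takes $X$ values and $y$ takes $Y$ values. The $Z=XY$ states are ordered lexicographically. Action $a$ belongs to a compact set, yields utility $u(a,x,y)$, and leads to state $(x',y')$ with probability $f_x(x'|x)f_y(y'|a,x,y)$. Both $u$ and $f_y$ are continuous in $a$. The discount factor is $\beta\in(0,1)$. A policy $p$ assigns an action to each state.

## 3. Variable Glossary

1. $U(p)$ and $F(p)$ are the utility vector and transition matrix of policy $p$.
2. $F_x$ is the transition matrix of $x$, and $F_y(p,x)$ is that of $y$ given $p$ and $x$. Block $(i,j)$ of $F(p)$ is $f_x(x_j|x_i)F_y(p,x_i)$.
3. $\gamma(p,V)=U(p)+\beta F(p)V$.
4. $\pi V$ is a *greedy* policy for $V$: one that maximizes every coordinate of $\gamma(\cdot,V)$. Ties may be broken arbitrarily.
5. $\nu V=\gamma(\pi V,V)$ is the Bellman operator, $V^*$ is its fixed point, and $p^*=\pi V^*$. The optimal policy is *unique* if only $p^*$ satisfies $\gamma(p,V^*)=V^*$.
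6. $\eta p=\sum_{s\ge0}\beta^sF(p)^sU(p)$ is the value of $p$, and $\eta_tp$ is the sum of the terms with $s\le t$. Policy $p$ is *$\epsilon$ optimal* if $\|V^*-\eta p\|\le\epsilon$.
7. $\iota$ and $\iota_Y$ are the vectors of $Z$ and $Y$ ones.
8. $\Delta$ subtracts a vector's first entry from all its entries. It is a projection with kernel $\operatorname{span}(\iota)$.
9. $\Omega=I_Y-\iota_Y\iota_Y'/Y$ and $\Lambda=I_X\otimes\Omega$. Thus $\Lambda$ is a projection with kernel $\mathbb V_x=\{w\otimes\iota_Y: w\in\mathbb R^X\}$, the vectors that depend on $x$ alone.
10. A check denotes multiplication by $\Delta$, and a bar denotes multiplication by $\Lambda$. For example, $\check V^*=\Delta V^*$, $\bar\nu=\Lambda\nu$, and $\bar\eta_t=\Lambda\eta_t$.
11. $\phi(M)$ and $\sigma(M)$ are the largest and second largest eigenvalue moduli of $M$, counted with algebraic multiplicity. For a $1\times1$ matrix, $\sigma=0$.
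12. A sequence is $O^+(\lambda^t)$ if it is $O((\lambda+\epsilon)^t)$ for every $\epsilon>0$.
13. $\|\cdot\|$ is the supremum norm, and $\theta_\epsilon=\epsilon(1-\beta)/(2\beta)$.

## 4. Traditional Algorithms

Value iteration computes $\nu^t0$, and relative value iteration computes $\check\nu^t0$. Relative policy iteration evaluates policy $p$ with the sequence $\check\eta_tp$. The known rates are as follows.

1. The relative valuation error is $O^+(\beta^t\sigma(F(p))^t)$ (Morton 1971).
2. With a unique optimal policy, the relative value iteration error is $O^+(\beta^t\sigma(F(p^*))^t)$. This is the strong convergence theorem (Morton and Wecker 1977, Bray 2019b).

I prove both along the way.

The closest recent argument is that of Lee (2026), who treats finite action spaces and removes only the constants. Lee writes the error exactly as a product of transition matrices of randomized policies, crediting the viewpoint to Goyal and Grand-Clément (2023). Mustafin et al. (2024) use a similar interpolation. Lee reaches the second-eigenvalue rate by showing that the greedy policy becomes optimal in finitely many steps. That can fail with a compact action space (see Section 6). Lemma 1 below is a version of this product representation that mixes only two greedy policies, which makes the factors converge.

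My other tools are also established. The change of norm is the one behind Ostrowski's theorem on fixed-point iterations (Ortega and Rheinboldt 1970, Section 10.1). Akian et al. (2016) develop that local spectral principle for nonsmooth maps, including dynamic programming operators. Lemma 2 is ordinary deflation, which Lee et al. (2024) and Xu and Aggarwal (2026) apply to policy evaluation. My contribution is to show that these few steps prove Bray's theorem in full, with no auxiliary problem, policy identification step, or joint spectral radius.

## 5. Endogenous Algorithms

Endogenous value iteration computes $\bar V_t=\bar\nu^t0$ and returns $\pi\bar V_t$ once $\|\bar V_t-\bar V_{t-1}\|<\theta_\epsilon$. Endogenous policy iteration computes $p_t=\pi\bar\eta p_{t-1}$ and returns $p_t$ once $\|\bar\nu\bar\eta p_{t-1}-\bar\eta p_{t-1}\|<\theta_\epsilon$. Its valuation step obtains $\bar\eta p$ as the limit of $\bar\eta_tp$.

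The main result is Bray's Proposition 4, with its spectral inequality sharpened to an identity.[1]

**Proposition 1.**

1. *For every policy $p$,*
$$\sigma(F(p))=\max\{\sigma(F_x),\ \phi(\Lambda F(p))\}.$$
*In particular, $\phi(\Lambda F(p))\le\sigma(F(p))$.*
2. *If the optimal policy is unique, then $\|\bar V^*-\bar\nu^t0\|$ is $O^+(\beta^t\phi(\Lambda F(p^*))^t)$ and $\|\check V^*-\check\nu^t0\|$ is $O^+(\beta^t\sigma(F(p^*))^t)$.*
3. *For every policy $p$, $\|\bar\eta p-\bar\eta_tp\|$ is $O^+(\beta^t\phi(\Lambda F(p))^t)$ and $\|\check\eta p-\check\eta_tp\|$ is $O^+(\beta^t\sigma(F(p))^t)$.*

As in Bray (2019a), a comparison of speeds means a comparison of these bounds. Call the endogenous bound *strictly better under $p$* if $\phi(\Lambda F(p))<\sigma(F(p))$. For value iteration, the relevant policy is $p^*$. By part 1, the bound is strictly better exactly when $\phi(\Lambda F(p))<\sigma(F_x)$. The next two results give Bray's sufficient conditions (his Proposition 5 and Corollaries 2–4).

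**Proposition 2.** *For every policy $p$ and every submultiplicative matrix norm $|\cdot|$,*
$$\phi(\Lambda F(p))\le\max_x|\Omega F_y(p,x)|.$$
*Hence the endogenous bound is strictly better under $p$ if $\sigma(F_x)$ exceeds the right side.*

The Frobenius, spectral, row-sum, and column-sum norms all qualify. For a stochastic matrix $M$, the Hajnal seminorm is $\tau(M)=\sup\{\operatorname{sp}(Mw):\operatorname{sp}(w)\le1\}$, where $\operatorname{sp}(w)=\max_iw_i-\min_iw_i$.

**Corollary 1.** *The endogenous bound is strictly better under $p$ if either*

1. *$\sigma(F_x)>\max_x\tau(F_y(p,x))$, or*
2. *$F_y(p,x)=F_y(p)$ for all $x$ and $\sigma(F_x)>\sigma(F_y(p))$.*

The first condition holds when $F_x$ is not ergodic and every $F_y(p,x)$ is scrambling, since then $\sigma(F_x)=1$ and each $\tau(F_y(p,x))<1$ (Seneta 2006).

For completeness, I also prove that the stopping rules are valid (Bray's Proposition 3). The proof of Proposition 1 does not use this.

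**Proposition 3.** *For every $\epsilon>0$, both endogenous algorithms stop after finitely many iterations and return an $\epsilon$-optimal policy.*

## 6. Illustration

Let $x,y\in\{0,1\}$. The season alternates, so $x'=1-x$. Action $a\in[0,1]$ is the probability that $y'=1$, and
$$u(a,x,y)=x+ay/2-a^2/2.$$
Write $v_t=\nu^t0$. By induction, the gap $g_t=v_t(x,1)-v_t(x,0)$ does not depend on $x$ and lies in $[0,1/4]$. The greedy action is $y/2+\beta g_t$, and
$$v_{t+1}(x,y)=x+\beta v_t(1-x,0)+(y/2+\beta g_t)^2/2.$$
With $d_t=v_t(1,0)-v_t(0,0)$, this gives $g_{t+1}=1/8+\beta g_t/2$ and $d_{t+1}=1-\beta d_t$. Therefore
$$g_t=\frac{1-(\beta/2)^t}{8-4\beta}\qquad\text{and}\qquad d_t=\frac{1-(-\beta)^t}{1+\beta}.$$

The entries of $\bar V_t$ are $\pm g_t/2$, so the endogenous error has exact order $(\beta/2)^t$. One entry of $\Delta v_t$ is $d_t$, so the relative error has exact order $\beta^t$. Here $\phi(\Lambda F(p^*))=1/2$ and $\sigma(F(p^*))=\sigma(F_x)=1$, so both rates in part 2 of Proposition 1 are attained. The greedy policy approaches $p^*$ but never equals it.

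## 7. Conclusion

The proof treats $\Delta$ and $\Lambda$ together because it needs only one property of the discarded subspace: all transition matrices agree on it and map it into itself. Given a unique optimal policy, projecting away any such subspace yields a value iteration rate bound of $\beta$ times the largest modulus among the remaining eigenvalues of $F(p^*)$.

## Proofs

I use the following textbook facts (Puterman 2005, Horn and Johnson 2013).

- The maps $\nu$ and $\gamma(p,\cdot)$ are monotone $\beta$-contractions in $\|\cdot\|$, and their fixed points satisfy $\eta p\le V^*$.
- A stochastic matrix has eigenvalue 1 and spectral radius 1.
- In any norm, $|A^k|^{1/k}\to\phi(A)$ (Gelfand's formula). In particular, $\phi(A)\le|A|$ if the norm is submultiplicative.

Summing the transition probabilities over $y'$ gives
$$F(p)(w\otimes\iota_Y)=(F_xw)\otimes\iota_Y\qquad\text{for every }p.\tag{1}$$
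Thus, for $P\in\{\Delta,\Lambda\}$, all the matrices $F(p)$ agree on $\ker P$ and map it into itself.

**Lemma 1.** *Let $P\in\{\Delta,\Lambda\}$. For any $V$ and $W$, there is a matrix $G$, each row of which is a convex combination of the corresponding rows of $F(\pi V)$ and $F(\pi W)$, such that*
$$P\nu V-P\nu W=\beta PG\,(PV-PW).$$

**Proof.** Since $\nu V\ge\gamma(\pi W,V)$ and $\nu W\ge\gamma(\pi V,W)$,
$$\beta F(\pi W)(V-W)\ \le\ \nu V-\nu W\ \le\ \beta F(\pi V)(V-W).$$
Each coordinate of the middle vector is thus a convex combination of the same coordinates of the outer two. Mixing the rows with these weights gives $\nu V-\nu W=\beta G(V-W)$. The two mixed matrices agree on $\ker P$ and map it into itself, so $G$ does too. Hence $PG=PGP$. □

**Lemma 2.** *Let $P$ be a projection, and let the matrix $M$ map $\ker P$ into itself. The eigenvalues of $PM$ are those of $M$, with the eigenvalues of $M|_{\ker P}$ replaced by zeros.*

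**Proof.** In a basis of $\ker P$ followed by a basis of the range of $P$,
$$M=\begin{bmatrix}M|_{\ker P}&*\\0&B\end{bmatrix}\qquad\text{and}\qquad PM=\begin{bmatrix}0&0\\0&B\end{bmatrix}.\qquad\square$$

**Proof of Proposition 1.** Let $P\in\{\Delta,\Lambda\}$. The proof has five steps.

1. *The spectra.* By Lemma 2 and (1), multiplying $F(p)$ by $\Delta$ replaces one unit eigenvalue with zero, so $\phi(\Delta F(p))=\sigma(F(p))$. Multiplying by $\Lambda$ replaces the eigenvalues of $F_x$ with zeros. So, apart from zeros, the spectrum of $F(p)$ is that of $F_x$ together with that of $\Lambda F(p)$. Removing one unit eigenvalue of $F_x$ from this list proves part 1.

2. *The error recursion.* Lemma 1 with $W=PV$ gives $P\nu V=P\nu PV$. Hence $(P\nu)^t0=PV_t$, where $V_t=\nu^t0$. The error in part 2 is therefore $e_t=PV_t-PV^*$. Lemma 1 with $V=V_t$ and $W=V^*$ gives
$$e_{t+1}=\beta PG_t\,e_t,$$
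where $G_t$ mixes the rows of $F(\pi V_t)$ and $F(p^*)$.

3. *The factors converge.* The pairs $(U(p),F(p))$ form a compact set. Let $(U(p),F(p))$ be any limit point of the sequence $(U(\pi V_t),F(\pi V_t))$. Passing to the limit in $V_{t+1}=\gamma(\pi V_t,V_t)$ gives $V^*=\gamma(p,V^*)$, so $p=p^*$ by uniqueness. Thus $F(\pi V_t)\to F(p^*)$, and so $\beta PG_t\to A$, where $A=\beta PF(p^*)$.

4. *The rate.* Fix $\epsilon>0$ and put $r=\phi(A)+\epsilon$. By Gelfand's formula, the series
$$|w|=\sum_{k\ge0}r^{-k}\|A^kw\|$$
converges and defines a norm. Shifting the index shows that $|Aw|\le r|w|$. By step 3, the operator norm of $\beta PG_t$ is at most $r+\epsilon$ for all large $t$. Step 2 then shows that $e_t$ is $O((\phi(A)+2\epsilon)^t)$ in this norm, and hence in every norm. Taking $P=\Lambda$, and then $P=\Delta$ with step 1, proves part 2.

5. *Valuation.* Since $PF(p)=PF(p)P$,
$$P(\eta p-\eta_tp)=P(\beta F(p))^{t+1}\eta p=(\beta PF(p))^{t+1}\eta p.$$
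Gelfand's formula and step 1 prove part 3. □

**Proof of Proposition 2.** For a $Z\times Z$ matrix $M$ with $Y\times Y$ blocks $M_{ij}$, let $[M]=\max_i\sum_j|M_{ij}|$. This norm is submultiplicative, because
$$\sum_j\Big|\sum_kM_{ik}N_{kj}\Big|\le\sum_k|M_{ik}|\sum_j|N_{kj}|\le[M][N].$$
Block $(i,j)$ of $\Lambda F(p)$ is $f_x(x_j|x_i)\,\Omega F_y(p,x_i)$. Hence $\phi(\Lambda F(p))\le[\Lambda F(p)]=\max_x|\Omega F_y(p,x)|$. The last claim follows from part 1 of Proposition 1. □

**Proof of Corollary 1.**

1. Give $\mathbb R^Y$ the norm $\operatorname{sp}(w)+|\iota_Y'w|$. For stochastic $M$, the vector $\Omega Mw$ has zero sum and has span at most $\tau(M)\operatorname{sp}(w)$. The operator norm of $\Omega M$ is therefore at most $\tau(M)$, and Proposition 2 applies.
2. Here $\Lambda F(p)=F_x\otimes\Omega F_y(p)$. Its spectral radius is $\phi(F_x)\phi(\Omega F_y(p))$, which equals $\sigma(F_y(p))$ by Lemma 2 with $P=\Omega$. Part 1 of Proposition 1 finishes the proof. □

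**Proof of Proposition 3.** The proof has three steps. The second condenses Bray's own argument.

1. *The classical stopping rule.* If $\|\nu V-V\|<\theta_\epsilon$, then $\pi V$ is $\epsilon$ optimal. Indeed, $V^*$ and $\eta\pi V$ are fixed points of $\beta$-contractions that send $V$ to $\nu V$. Each therefore lies within $\beta\theta_\epsilon/(1-\beta)=\epsilon/2$ of $\nu V$.

2. *Accuracy.* By (1), adding $n\in\mathbb V_x$ to a vector $W$ leaves its greedy policies unchanged and adds $\beta F(p)n\in\mathbb V_x$ to $\nu W$, where $p$ is arbitrary. Each algorithm stops at some $W=\Lambda W$ with $\|\Lambda(\nu W-W)\|<\theta_\epsilon$ and returns $\pi W$ or $\pi\bar\nu W$. Since $I_X-\beta F_x$ is invertible, there is an $n\in\mathbb V_x$ with
$$n-\beta F(p)n=(I-\Lambda)(\nu W-W).$$
Then $V=W+n$ satisfies $\nu V-V=\Lambda(\nu W-W)$. Step 1 applies to $V$ and, by contraction, to $\nu V$. These vectors differ from $W$ and $\bar\nu W$ by elements of $\mathbb V_x$, so the returned policy is $\epsilon$ optimal.

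3. *Termination.* Lemma 1 gives $\Lambda\nu\Lambda=\Lambda\nu$, so $\bar V_t=\Lambda\nu^t0$ converges and value iteration stops. In policy iteration, $p_t$ is greedy for $\eta p_{t-1}$ by step 2. Thus $\gamma(p_t,\eta p_{t-1})=\nu\eta p_{t-1}\ge\eta p_{t-1}$, and iterating the monotone map $\gamma(p_t,\cdot)$ gives $\nu\eta p_{t-1}\le\eta p_t\le V^*$. It follows that $\eta p_t\to V^*$. The tested quantity $\|\Lambda(\nu\eta p_{t-1}-\eta p_{t-1})\|$ therefore tends to zero. □

## Endnotes

[1] Bray assumes that $\pi V$ is unique for every $V$. I need this only at $V^*$. Propositions 1 and 3 use the product form of the transitions only through (1), so they also cover the extension in his first endnote, where $f_y$ may depend on $x'$.
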